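# Tolerance to Label Noise Forces Exponentially Many Local Minima in Smooth, Well-Conditioned Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex losses such as the $t$-logistic loss resist label noise better than convex ones, but their empirical risk can have several local minima. This paper asks whether another loss, regularizer or architecture could keep the robustness and lose the minima. For smooth, well-conditioned models the answer is no. Consider data in the unit ball of $\mathbb R^d$ that a halfspace classifies with margin $\gamma$, apart from an arbitrary $\eta$ fraction, and let $n=\min\{d,\gamma^{-2}\}$. Suppose that the derivatives of a model are bounded polynomially in $n$. Suppose also that, on all such data, its objective has a local minimum of inverse-polynomial curvature which beats random guessing by a constant. We prove that, for fixed $0<\epsilon\le\eta/2$, the same objective has $\exp(n^{1-o(1)})$ strict local minima on some dataset of noise rate at most $\epsilon$. They make pairwise different predictions, and each has error at least $\eta-\epsilon$. We also show that the exponent and the error level are both tight when $d$ and $1/\gamma$ are polynomially related.

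## 1. Introduction

In binary classification one receives a dataset $D=\{(x_i,y_i)\}_{i=1}^m$, with $x_i$ in the unit ball of $\mathbb R^d$ and $y_i\in\{\pm1\}$. Repeated examples are allowed. A standard way to fit parameters $\theta\in\mathbb R^N$ is to choose a loss $l$ and a regularizer $\Omega$, and to minimize

$$J_D(\theta)=\Omega(\theta)+\frac1m\sum_{i=1}^m l(x_i,y_i,\theta).\tag{1}$$

The fitted model predicts $y$ with probability $p(y|x;\theta)=(1+y\,h(x,\theta))/2$, where $h(x,\theta)\in[-1,1]$. Its error is

$$\operatorname{err}_D(\theta)=\frac1m\sum_{i=1}^m\frac{1-y_i\,h(x_i,\theta)}2 .$$

We call $(l,\Omega,h)$ a *model*. For a margin $\gamma\in(0,1]$, the *noise rate* of $D$ is

$$\nu_\gamma(D)=\min_{\|w\|\le1}\frac1m\,\bigl|\{i:\ y_i\langle x_i,w\rangle<\gamma\}\bigr| .$$

Throughout, $n=\min\{d,\gamma^{-2}\}$.

Regularized logistic regression has a single local minimum and tolerates a noise rate of order $\gamma$. To do better, Ding and Vishwanathan (2010) and Ding et al. (2013) proposed $t$-logistic regression, whose loss grows only logarithmically on misclassified points. Their experiments led them to conjecture that this loss also has a single local minimum. They then refuted the conjecture with a one-dimensional example (Ding et al., 2013, Theorem 4.7), and observed that the extra minimum seemed to be tied to robustness.

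Their example concerns linear models whose loss is a function of the margin. It leaves open whether some other design is both robust and nearly unimodal. One could add scale parameters, couple the coordinates through the regularizer, model the inputs, or replace the linear score by a network.

In this paper we show that all such designs fail, provided that they are smooth and polynomially conditioned. Informally:

> If the objective has one useful local minimum on every dataset of noise rate $\eta$, then it has $\exp(n^{1-o(1)})$ local minima of error almost $\eta$ or more on some almost clean dataset.

The theorem assumes no functional form for $l$, $\Omega$ or $h$, and no relation between them. The minima make different predictions, so they are not copies of one another under a symmetry of the parameters. Their number matches, up to the $o(1)$, the number of candidates in an exhaustive search over halfspaces. The bound on their error grows with the noise rate that the model tolerates.

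The paper is organized as follows. Section 2 reviews earlier work and two facts about parities. Section 3 states the main theorem and describes the datasets behind it. Section 4 replaces the curvature assumption by a small shift of the $L_2$ regularizer, and treats $t$-logistic regression. Section 5 shows that the bounds are tight, and Section 6 discusses their limits. The longer proofs are in the appendices.

## 2. Background

In this section we recall what is known about noise tolerance and about local minima. We then state the two known tools that we need.

### 2.1 Noise Tolerance of Convex Losses

Long and Servedio (2010) showed that random label noise defeats convex potentials. For arbitrary label noise, the guarantee of the hinge loss loses a factor of order $1/\gamma$ over the noise rate, and no convex margin loss is essentially better (Ben-David et al., 2012). Kernel methods with polynomial resources gain at most a polylogarithmic factor (Daniely et al., 2014).

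A constant noise rate can be tolerated in time exponential in $\tilde O(1/\gamma)$ (Shalev-Shwartz et al., 2011). If the output must be a halfspace, a constant-factor approximation takes time $\exp(\gamma^{-2+o(1)})$ under the randomized Exponential Time Hypothesis (Diakonikolas et al., 2019).

### 2.2 Local Minima of Non-Convex Losses

The closest earlier result is that of Auer et al. (1996), who found exponentially many local minima for a single neuron. They place a one-dimensional example on each coordinate axis. The objective then splits into a sum of functions of one coordinate, and the numbers of minima multiply. A general objective (1) does not split in this way.

Spurious minima are also known for particular networks (Safran and Shamir, 2018). In the other direction, non-convex losses can behave well when the inputs come from a well-spread distribution (Mei et al., 2018; Diakonikolas et al., 2020).

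### 2.3 Parities and Statistical Queries

Statistical query lower bounds limit convex optimization (Feldman et al., 2017) and gradient descent of bounded precision (Abbe et al., 2021). Such bounds do not count local minima, and hardness of learning can coexist with a benign landscape (Furman et al., 2026). In fact, when $d\ge\gamma^{-2}$, our count has a larger exponent than the running time of the algorithm of Shalev-Shwartz et al. (2011). We nevertheless borrow two tools from this literature.

For $s\subseteq\{1,\dots,k\}$ and $v\in\{\pm1\}^k$, let $\chi_s(v)=\prod_{i\in s}v_i$. Expectations over $s$ and $v$ are uniform. The first tool underlies the lower bound of Blum et al. (1994), and was applied to gradients by Shalev-Shwartz et al. (2017).

**Lemma 2.1** *Let $G$ map $\{\pm1\}^k$ to a Euclidean space, with $\|G(v)\|\le B$ for all $v$. Then $\mathbb E_s\|\mathbb E_v[\chi_s(v)G(v)]\|\le B\,2^{-k/2}$.*

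**Proof** Parseval's identity gives $\sum_s\|\mathbb E_v[\chi_sG]\|^2=\mathbb E_v\|G\|^2\le B^2$. Now apply the Cauchy–Schwarz inequality. ∎

The second tool says that a parity is close to a halfspace over low-degree monomials. The idea is due to Aspnes et al. (1994), and Daniely (2016) used it to prove hardness of learning halfspaces. Appendix A proves the following explicit form.

**Lemma 2.2** *Let $1\le q\le k$ be integers and $M=(7k/q)^{3q}$. There are $d_0\le M$, a map $\Phi$ from $\{\pm1\}^k$ to the unit sphere of $\mathbb R^{d_0}$, and vectors $w_s$ of norm at most $1$, such that for every $s$*

$$\Pr_v\bigl[\chi_s(v)\langle\Phi(v),w_s\rangle<M^{-1/2}\bigr]\le2\exp\bigl(-q^2/(2k)\bigr).$$

## 3. Robustness and Multiple Local Minima

This section gives our two assumptions, the main theorem, and the construction used in its proof.

### 3.1 Definitions

**Definition 3.1 (Regular model)** Let $\kappa\ge1$. A model is *$\kappa$-regular* if $l$ and $\Omega$ are twice differentiable in $\theta$ and the following hold for all $x$ and $y$:

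- $\|\nabla_\theta l\|\le\kappa$ and $\|\nabla^2_\theta l\|_F\le\kappa$;
- $\nabla_\theta^2l$ and $\nabla^2\Omega$ are $\kappa$-Lipschitz in $\theta$, in the operator norm;
- $h$ is $\kappa$-Lipschitz in $\theta$.

A classifier that thresholds a Lipschitz score is covered by taking $h$ to be a steep ramp of that score. Only scores that are polynomially close to zero are then treated as uncertain.

**Definition 3.2 (Tolerant model)** A $\kappa$-regular model is *$(\eta,\beta)$-tolerant* if, for every dataset $D$ with $\nu_\gamma(D)\le\eta$, there is a $\theta$ with

$$\nabla J_D(\theta)=0,\qquad \nabla^2J_D(\theta)\succeq\kappa^{-1}\mathrm{Id},\qquad \operatorname{err}_D(\theta)\le\tfrac12-\beta.\tag{2}$$

The minimum in (2) need not be global, and no algorithm has to find it. The proof of the next theorem uses Definition 3.1 only within distance $1$ of these minima. It therefore also applies to models whose derivatives grow polynomially in $\|\theta\|$, as long as the minima have polynomial norm.

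### 3.2 The Main Theorem

Given $\kappa$, $\beta$ and $\epsilon$, define

$$k=\Bigl\lceil2\log_2\frac{480\,\kappa^4}{\beta\epsilon}\Bigr\rceil,\qquad q=\Bigl\lceil\sqrt{2k\ln(4/\epsilon)}\Bigr\rceil,\qquad M=\Bigl(\frac{7k}{q}\Bigr)^{3q},\qquad r=\Bigl\lfloor\frac nM\Bigr\rfloor.\tag{3}$$

**Theorem 3.3** *Let $\eta,\beta\in(0,1/2]$ and $0<\epsilon\le\eta/2$, and suppose that $r\ge2/\epsilon$. For every $\kappa$-regular, $(\eta,\beta)$-tolerant model there is a dataset $D$ with $m=2^{k+1}r$ examples and $\nu_\gamma(D)\le\epsilon$, on which $J_D$ has at least*

$$\tfrac14\exp(\beta\eta r/6)$$

*local minima with the following properties.*

1. *Each satisfies $\nabla^2J_D(\theta)\succeq(2\kappa)^{-1}\mathrm{Id}$.*
2. *Each satisfies $\eta-\epsilon\le\operatorname{err}_D(\theta)\le\frac12-\beta+\epsilon$.*
3. *Any two of them satisfy $\frac1m\sum_i|h(x_i,\theta)-h(x_i,\theta')|\ge\beta\eta/4$.*

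The number of parameters does not appear in the theorem. The next corollary, proved in Appendix C, gives the size of the bound.

**Corollary 3.4** *Fix $\beta\in(0,1/2]$ and $\delta\in(0,1)$, and consider $\kappa$-regular, $(\eta,\beta)$-tolerant models.*

1. *For every $A$ there is $c>0$ such that the following holds for large $n$. If $\kappa\le n^A$ and $n^{-c}\le\epsilon\le\eta/2$, then Theorem 3.3 gives at least $\exp(n^{1-\delta})$ local minima, on a dataset of size polynomial in $n$.*
2. *If $\eta$ and $\epsilon$ are fixed and $\kappa\le\exp((\ln n)^{2-\delta})$, then it gives $\exp(n^{1-o(1)})$ local minima.*

Thus a polynomially small tolerance already forces the full effect. At the other extreme, consider a polynomially conditioned model that beats random guessing by a constant at noise rate $0.49$. For large $n$, it has exponentially many minima of error at least $0.48$ on a dataset whose noise rate is at most $0.01$.

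### 3.3 The Datasets

Since $k\ge2\ln(4/\epsilon)$, we have $q\le k$. Lemma 2.2 therefore applies, with failure probability at most $\epsilon/2$. Since $rd_0\le d$, we can choose $r$ disjoint blocks of $d_0$ coordinates. Let $x_{j,v}$ equal $\Phi(v)$ on block $j$ and zero elsewhere.

Let $\mathbf s=(s_1,\dots,s_r)$ be subsets of $\{1,\dots,k\}$. The dataset $D_{\mathbf s}$ contains two copies of $(x_{j,v},\chi_{s_j}(v))$ for every $j$ and $v$. The vector $w=r^{-1/2}(w_{s_1},\dots,w_{s_r})$ has norm at most $1$. It attains margin $(rM)^{-1/2}\ge\gamma$ on all but an $\epsilon/2$ fraction of the examples. Hence $\nu_\gamma(D_{\mathbf s})\le\epsilon/2$.

Now let $I$ be a set of

$$b=\lfloor(2\eta-\epsilon)r\rfloor$$

blocks. Form $D_{\mathbf s,I}$ by flipping the label of one of the two copies of each example in these blocks. The same $w$ shows that

$$\nu_\gamma(D_{\mathbf s,I})\le\frac b{2r}+\frac\epsilon2\le\eta.\tag{4}$$

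Every input in a block of $I$ now appears once with each label. So $D_{\mathbf s,I}$ does not depend on $(s_j)_{j\in I}$, and we say that these blocks are *erased*.

The idea of the proof is as follows. Tolerance supplies a local minimum for $D_{\mathbf s,I}$. It has learned some of the remaining blocks, and it knows nothing about the erased ones. By Lemma 2.1, restoring the erased labels hardly changes the gradient or the Hessian at this point. The minimum therefore survives on $D_{\mathbf s}$, and it still guesses on the blocks of $I$. One minimum can serve only those sets $I$ that mostly avoid the blocks it has learned, and these are an exponentially small fraction of all sets.

Call the pair $(\mathbf s,I)$ *admissible* if some $\theta$ satisfies (2) for $D_{\mathbf s,I}$. The following proposition is proved in Appendix B.

**Proposition 3.5** *Let the parameters be as in Theorem 3.3, and let the model be $\kappa$-regular. If at least half of the pairs $(\mathbf s,I)$ are admissible, then some $D_{\mathbf s}$ satisfies the conclusion of Theorem 3.3. If all pairs are admissible, then at least two thirds of the choices of $\mathbf s$ do.*

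By (4), all pairs are admissible for a tolerant model, so Theorem 3.3 follows. Moreover, the dataset can be drawn at random without looking at the model.

## 4. Regularized Risk Minimization

Robustness is usually proved for the near-global minimizers of a regularized risk, with no information about curvature. In this section we show that such a guarantee suffices after a small linear perturbation. The perturbation amounts to moving the center of the $L_2$ regularizer.

**Theorem 4.1** *Let $\eta,\beta\in(0,1/2]$ and $0<\epsilon\le\eta/2$. Consider a $\kappa$-regular model with $N$ parameters and $\Omega(\theta)=\frac\lambda2\|\theta\|^2$, where $\lambda\ge1/\kappa$. Suppose that*

$$\nu_\gamma(D)\le\eta\ \text{ and }\ J_D(\theta)\le\min J_D+1/\kappa\quad\Longrightarrow\quad\operatorname{err}_D(\theta)\le\tfrac12-\beta.\tag{5}$$

*Let $0<\alpha\le1/(3\kappa^3)$ and $\kappa'=12\kappa^2N/\alpha$. Define $k$ and $r$ by (3) with $\kappa'$ in place of $\kappa$, and suppose that $r\ge2/\epsilon$. Then there is a vector $a$ with $\|a\|\le\alpha$ such that the conclusion of Theorem 3.3, with $\kappa'$ in place of $\kappa$, holds for the objective $J_D(\theta)-\langle a,\theta\rangle$.*

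The proof is in Appendix D.

As an example, consider $t$-logistic regression with $t\ge1$. Let $u=y\langle x,\theta\rangle$. The probability $p=p(y|x;\theta)$ is the solution of

$$u=\log_tp-\log_t(1-p),\tag{6}$$

and the loss is $l=-\ln p$ (Ding et al., 2013). Here $\log_tp=(p^{1-t}-1)/(1-t)$ for $t>1$. For $t=1$ it is $\ln p$, which gives logistic regression.

**Proposition 4.2** *For every $t\ge1$ there are constants $c_t,C_t>0$ with the following property. For $\kappa=C_t\gamma^{-2}$ and a suitable $\lambda\ge1/\kappa$, $t$-logistic regression is $\kappa$-regular and satisfies (5) with $\beta=1/4$ and*

$$\eta=c_1\gamma\quad\text{if }t=1,\qquad\qquad\eta=\frac{c_t}{\ln(2/\gamma)}\quad\text{if }t>1.$$

The proof is in Appendix E. Suppose that $d\ge\gamma^{-2}$ and $\gamma$ is small. The tolerance for $t>1$ is then far above the threshold $n^{-c}$ of Corollary 3.4. So consider any $L_2$-regularized model, with $N$ and $\kappa$ polynomial in $1/\gamma$, that matches the guarantee (5) of $t$-logistic regression. After a polynomially small shift of its regularizer, it has $\exp(\gamma^{-2+o(1)})$ local minima on some dataset.

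## 5. Tightness

In this section we show that neither the number of minima nor their error can be substantially increased. The model below encodes an exhaustive search, and it is not meant for practical use.

**Theorem 5.1** *There is an absolute constant $C$ such that the following holds. Let $\eta,\epsilon>0$ with $\eta+\epsilon<1/2$. There are a positive integer*

$$L\le C\min\{\,d\ln(3/\gamma),\ \ln d+\gamma^{-2}\ln(4/\epsilon)\,\}$$

*and a $\kappa$-regular model with $L+1$ parameters and $\kappa\le CL^{5/2}/\epsilon$, such that:*

1. *On every dataset, $J_D$ has at most $2^L+1$ local minima. All of them except $\theta=0$ have error less than $\eta+\epsilon$.*
2. *If $\nu_\gamma(D)\le\eta$, then global minimizers exist, they are non-zero, and their Hessians are at least $\mathrm{Id}$.*

*In particular, the model is $(\eta,\frac12-\eta-\epsilon)$-tolerant.*

The proof is in Appendix F. When $d$, $1/\gamma$ and $1/\epsilon$ are polynomial in $n$, we have $L=O(n\ln n)$. For polynomially conditioned tolerant models, Theorems 3.3 and 5.1 then locate a sharp transition at the tolerated noise rate. No such model can avoid $\exp(n^{1-o(1)})$ minima of error at least $\eta-\epsilon$. Yet one of them never has more than a single minimum of error at least $\eta+\epsilon$.

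## 6. Conclusion and Discussions

We have shown that the link between robustness and local minima, which Ding et al. (2013) observed in one dimension, holds for every smooth and polynomially conditioned model. Tolerance to a constant rate of label noise forces essentially as many minima as exhaustive search has candidates.

The result has three limits.

- **Conditioning.** Some bound on $\kappa$ is necessary. Logistic regression on the outputs of the $2^L$ classifiers of Appendix F is convex and tolerates a small constant noise rate, but its $\kappa$ is of order $2^L$.
- **Scope.** The noise is adversarial and the datasets are constructed. The theorems do not contradict the stability of $t$-logistic regression on benchmark data. They also do not cover non-smooth models.
- **Small noise.** For $d\ge\gamma^{-2}$, a single minimum is possible at tolerance of order $\gamma$. Our lower bound starts at $\gamma^{2c}$, where $c$ depends on the exponent of $\kappa$. The range in between is not settled here.

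## Appendix A. Proof of Lemma 2.2

**Proof** There are $d_0\le(ek/q)^q\le M$ multilinear monomials of degree at most $q$ in $v$. Let $\Phi(v)$ be the vector of these monomials, divided by $\sqrt{d_0}$.

Fix $s$ and put $\Sigma(v)=\sum_{i\in s}v_i$. Then $\Sigma(v)\equiv|s|\pmod 2$ and $\chi_s(v)=(-1)^{(|s|-\Sigma(v))/2}$. Let $a_1,\dots,a_q$ be the integers in $(-q,q]$ whose parity differs from that of $|s|$, and let

$$Q(z)=\pm\prod_{i=1}^q(z-a_i).$$

Between two consecutive possible values of $\Sigma$ in $(-q,q)$ there is exactly one root of $Q$. We can therefore choose the sign so that $\chi_s(v)Q(\Sigma(v))>0$ whenever $|\Sigma(v)|<q$. By Hoeffding's inequality, $|\Sigma(v)|\ge q$ has probability at most $2\exp(-q^2/(2k))$.

The numbers $|\Sigma(v)-a_i|$ are odd, they are at most $2k$, and each value occurs at most twice. So the $i$-th smallest of them is at least $i/2$, and

$$\Bigl(\frac q{2e}\Bigr)^q\le\frac{q!}{2^q}\le|Q(\Sigma(v))|\le(2k)^q.$$

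Let $w_s$ be the coefficient vector of the multilinear expansion of $Q(\Sigma(v))/(2k)^q$. Parseval's identity gives $\|w_s\|\le1$. When $|\Sigma(v)|<q$,

$$\chi_s(v)\langle\Phi(v),w_s\rangle\ge\Bigl(\frac q{4ek}\Bigr)^q\Bigl(\frac q{ek}\Bigr)^{q/2}\ge M^{-1/2},$$

because $16e^3\le7^3$. ∎

## Appendix B. Proof of Proposition 3.5

**Proof** Put $\xi=12\cdot2^{-k/2}$ and $\zeta=5\kappa^3\xi$. From (3),

$$\xi\le\frac{\beta\epsilon}{40\kappa^4},\qquad\zeta\le\tfrac12\min\{\beta,\epsilon\}.\tag{7}$$

Since $r\ge2/\epsilon$ and $\epsilon\le\eta/2$, we also have

$$\frac b{2r}\ge\eta-\frac{3\epsilon}4,\qquad\eta r\le b\le r.\tag{8}$$

Define the correlation on block $j$ by

$$c_j(\theta)=\mathbb E_v[\chi_{s_j}(v)\,h(x_{j,v},\theta)].$$

It lies in $[-1,1]$ and is $\kappa$-Lipschitz in $\theta$. In this notation,

$$\operatorname{err}_{D_{\mathbf s}}(\theta)=\frac1{2r}\sum_{j=1}^r(1-c_j(\theta)),\qquad\operatorname{err}_{D_{\mathbf s,I}}(\theta)=\frac12-\frac1{2r}\sum_{j\notin I}c_j(\theta).\tag{9}$$

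*Step 1: restoring the labels has little local effect.* Draw $\mathbf s$ and $I$ uniformly and independently. For each admissible pair, choose a point $\hat\theta$ that satisfies (2) for $D_{\mathbf s,I}$, by a rule that looks only at this dataset. Both admissibility and $\hat\theta$ are then determined by $I$ and $(s_j)_{j\notin I}$. Condition on these, and assume that the pair is admissible. The sets $s_j$ with $j\in I$ are still uniform.

Write $g(x,\theta)=\frac12\bigl(l(x,1,\theta)-l(x,-1,\theta)\bigr)$. Then

$$\Delta(\theta):=J_{D_{\mathbf s}}(\theta)-J_{D_{\mathbf s,I}}(\theta)=\frac1r\sum_{j\in I}\mathbb E_v[\chi_{s_j}(v)\,g(x_{j,v},\theta)].$$

For each $j\in I$, apply Lemma 2.1 to $\nabla g$, $\nabla^2g$ and $h$, all evaluated at $(x_{j,v},\hat\theta)$. By the triangle inequality, each of the three quantities

$$\frac{\|\nabla\Delta(\hat\theta)\|}\kappa,\qquad\frac{\|\nabla^2\Delta(\hat\theta)\|_F}\kappa,\qquad\frac1b\sum_{j\in I}|c_j(\hat\theta)|\tag{10}$$

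has conditional expectation at most $2^{-k/2}=\xi/12$.

Call a pair *good* if it is admissible and all three quantities are at most $\xi$. By Markov's inequality, an admissible pair is good with conditional probability at least $3/4$.

If half of the pairs are admissible, then at least $3/8$ of the pairs are good. So there is an $\mathbf s$ for which at least a quarter of the sets $I$ give a good pair. If all pairs are admissible, then at most a quarter of the pairs fail to be good. By Markov's inequality again, at least two thirds of all $\mathbf s$ then have the stated property. Fix such an $\mathbf s$, and write $J=J_{D_{\mathbf s}}$.

*Step 2: each good set gives a local minimum of $J$.* Let $(\mathbf s,I)$ be good. By (2), (7) and (10),

$$\|\nabla J(\hat\theta)\|\le\kappa\xi,\qquad\nabla^2J(\hat\theta)\succeq(\kappa^{-1}-\kappa\xi)\,\mathrm{Id}\succeq\frac3{4\kappa}\mathrm{Id}.$$

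The Hessian of $J$ is $2\kappa$-Lipschitz. It is therefore at least $(2\kappa)^{-1}\mathrm{Id}$ on the closed ball of radius $1/(8\kappa^2)$ around $\hat\theta$. For a point $\theta$ of this ball at distance $\rho$ from $\hat\theta$,

$$J(\theta)\ge J(\hat\theta)-\kappa\xi\rho+\frac{\rho^2}{4\kappa}.$$

The right side exceeds $J(\hat\theta)$ once $\rho>4\kappa^2\xi$. By (7), $4\kappa^2\xi<1/(8\kappa^2)$. Hence the minimizer $\theta_I$ of $J$ over the ball is an interior point, and $\|\theta_I-\hat\theta\|\le4\kappa^2\xi$. It is a local minimum with property 1.

*Step 3: the error of $\theta_I$.* Moving from $\hat\theta$ to $\theta_I$ changes each $c_j$ by at most $4\kappa^3\xi$. From (2), (9) and (10) we obtain

$$\frac1b\sum_{j\in I}|c_j(\theta_I)|\le\zeta,\qquad\frac1r\sum_{j\notin I}c_j(\theta_I)\ge2\beta-\zeta.\tag{11}$$

Substituting into (9), and using (7) and (8),

$$\eta-\epsilon\le\frac b{2r}(1-\zeta)\le\operatorname{err}_{D_{\mathbf s}}(\theta_I)\le\frac12-\beta+\zeta.$$

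This gives property 2.

*Step 4: counting.* Call two good sets $I$ and $I'$ *close* if

$$\frac1r\sum_{j=1}^r\mathbb E_v|h(x_{j,v},\theta_I)-h(x_{j,v},\theta_{I'})|<\frac{\beta\eta}4.$$

Fix a good set $I$. Let $z_j=|c_j(\theta_I)|\in[0,1]$, and let $\bar z$ be the mean of these $r$ numbers. By (7) and (11), $\bar z\ge3\beta/2$. If $I'$ is close to $I$, then (11) for $I'$, together with (8), gives

$$\sum_{j\in I'}z_j\le\zeta b+\frac{\beta\eta r}4\le\frac{3\beta b}4\le\frac{\bar zb}2.$$

For a uniformly random set $I'$ of size $b$, the sum on the left has mean $\bar zb$. The Chernoff bound remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). So the sum is at most half of its mean with probability at most

$$\exp(-\bar zb/8)\le\exp(-3\beta\eta r/16)\le\exp(-\beta\eta r/6).$$

Now repeatedly select a remaining good set, and discard all sets close to it, including itself. We begin with at least a quarter of all sets. Each step discards at most an $\exp(-\beta\eta r/6)$ fraction of all sets. We therefore select at least $\frac14\exp(\beta\eta r/6)$ sets. No two of them are close, so their minima have property 3 and in particular are distinct. ∎

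## Appendix C. Proof of Corollary 3.4

**Proof** The quantity $\ln M=3q\ln(7k/q)$ increases with $k$. It also increases with $q$ as long as $q\le k$.

For part 1, take $c<\delta/4$. For large $n$ we have $k\le C\ln n$, where $C$ depends only on $A$, and $\ln(4/\epsilon)\le2c\ln n$. Hence $q\le c'\ln n$ with $c'=3\sqrt{Cc}$. If $c$ is small enough, then $c'\le C$ and

$$\ln M\le3c'\ln(7C/c')\,\ln n\le\frac\delta2\ln n.$$

Thus $r\ge\lfloor n^{1-\delta/2}\rfloor\ge2/\epsilon$. Since $\eta\ge2n^{-c}$, we get $\beta\eta r/6\ge n^{1-\delta}+\ln4$ for large $n$. The size $2^{k+1}r$ is polynomial in $n$.

For part 2, we have $k=O((\ln n)^{2-\delta})$ and $q=O(\sqrt k)$. So $\ln M=O(\sqrt k\ln k)=o(\ln n)$, and $r=n^{1-o(1)}$. ∎

## Appendix D. Proof of Theorem 4.1

**Proof** Fix a dataset with $\nu_\gamma(D)\le\eta$, and write $J=J_D$. The loss is Lipschitz, so $J(\theta)-\langle a,\theta\rangle$ has a global minimizer $\theta(a)$ for every $a$. Stationarity gives

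$$\|\theta(a)\|\le(\|a\|+\kappa)/\lambda.\tag{12}$$

If $\|a\|\le\alpha$, then

$$J(\theta(a))\le J(\theta(0))+\langle a,\theta(a)-\theta(0)\rangle\le\min J+3\kappa^2\alpha\le\min J+1/\kappa.$$

By (5), $\theta(a)$ then has error at most $\frac12-\beta$.

Next we bound the curvature for a random $a\sim\mathcal N(0,\sigma^2\mathrm{Id})$, where $\sigma=\alpha/(2\sqrt N)$. Every minimizer $\theta(a)$ is a subgradient of the convex function $J^*(a)=\max_\theta\{\langle a,\theta\rangle-J(\theta)\}$. Two facts hold for almost every $a$:

- $J^*$ is differentiable at $a$, so the minimizer is unique.
- $a$ is a regular value of the $C^1$ map $\nabla J:\mathbb R^N\to\mathbb R^N$, by Sard's theorem. So $H(a)=\nabla^2J(\theta(a))$ is positive definite.

Consider such an $a$. By (12) and uniqueness, the minimizers for nearby vectors are close to $\theta(a)$. They therefore agree with the local inverse of $\nabla J$, and $\theta(\cdot)$ has Jacobian $H(a)^{-1}$ at $a$.

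Along a line in the $i$-th coordinate direction, $\theta_i$ is non-decreasing, because $J^*$ is convex. Its pointwise derivative is thus dominated by its distributional derivative. It also grows at most linearly, by (12). Gaussian integration by parts now gives $\mathbb E[\partial_i\theta_i(a)]\le\mathbb E[a_i\theta_i(a)]/\sigma^2$. Summing over $i$ and using (12),

$$\mathbb E\operatorname{tr}H(a)^{-1}\le\frac{N\sigma^2+\kappa\sigma\sqrt N}{\lambda\sigma^2}\le\frac{3\kappa^2N}\alpha=\frac{\kappa'}4.$$

By Markov's inequality, $H(a)\succeq\mathrm{Id}/\kappa'$ with probability at least $3/4$. Since $\mathbb E\|a\|^2=\alpha^2/4$, we also have $\|a\|\le\alpha$ with probability at least $3/4$. So with probability at least $1/2$, we have $\|a\|\le\alpha$ and the point $\theta(a)$ satisfies (2), with $\kappa'$, for the perturbed objective.

Apply this to each dataset $D_{\mathbf s,I}$ constructed with $\kappa'$, and average over the pairs. We obtain a single $a$, with $\|a\|\le\alpha$, for which at least half of the pairs are admissible. The model with regularizer $\Omega(\theta)-\langle a,\theta\rangle$ is $\kappa'$-regular, so Proposition 3.5 completes the proof. ∎

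## Appendix E. Proof of Proposition 4.2

**Proof** Let $S=p^t+(1-p)^t$, so that $S\ge2^{1-t}$. Differentiating (6) with respect to $u$ gives $p'=p^t(1-p)^t/S$ and $l'=-p'/p$. Both are linear combinations of functions $p^i(1-p)^jS^{-\ell}$ with $i,j,\ell\ge0$. Such functions are bounded. Since $t\ge1$, their span is closed under $d/du$. Hence $p'$, $l'$, $l''$ and $l'''$ are bounded by a constant that depends only on $t$. This proves regularity.

The loss is decreasing in $u$ and tends to $0$. Choose $u_0>0$ with $l(u_0)\le1/16$, and set $\lambda=\gamma^2/(8u_0^2)$. Let $\nu_\gamma(D)\le\eta$, and let $w$ attain the noise rate. Then

$$\min J_D\le J_D(u_0w/\gamma)\le\tfrac1{16}+\tfrac1{16}+\eta\,l(-u_0/\gamma).$$

For $t=1$ and $u\le0$, we have $l(u)\le\ln2+|u|$. For $t>1$ and $u\le0$, we have $p\le1/2$, so (6) gives $p^{1-t}\le2^{t-1}+(t-1)|u|$. Therefore

$$l(u)\le\frac{\ln\bigl(2^{t-1}+(t-1)|u|\bigr)}{t-1}.$$

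In both cases a small enough $c_t$ ensures that $\min J_D\le3/16$. Since $1-p\le-\ln p$, we have $\operatorname{err}_D\le J_D$. So (5) holds with $\beta=1/4$, and $\lambda\ge1/\kappa$, once $C_t\ge\max\{16,8u_0^2\}$. ∎

## Appendix F. Proof of Theorem 5.1

**Proof** *A finite list of classifiers.* We first find a list of halfspaces such that, on every dataset with $\nu_\gamma(D)\le\eta$, one of them has error at most $\eta+\epsilon/2$. There are two ways to do so.

The first is a maximal subset of the unit ball with pairwise distances at least $\gamma$. It has at most $(3/\gamma)^d$ elements. Every $w$ in the ball is at distance less than $\gamma$ from one of them, and that element is correct wherever $w$ has margin $\gamma$.

The second uses random halfspaces, in the spirit of Long and Servedio (2011). Let $g\sim\mathcal N(0,\mathrm{Id})$, let $T=\gamma^{-1}\sqrt{2\ln(4/\epsilon)}$, and let $\rho=\Pr[g_1\ge T]$. Then $\ln(1/\rho)=O(T^2)$. If $\|w\|=1$ and $y\langle x,w\rangle\ge\gamma$, then

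$$\Pr\bigl[y\langle x,g\rangle\le0\ \big|\ \langle g,w\rangle\ge T\bigr]\le e^{-T^2\gamma^2/2}=\epsilon/4.$$

Intersections of two halfspaces have VC dimension $O(d)$. So there is a sample of vectors $g$, of size polynomial in $d/(\epsilon\rho)$, that estimates the probability of every such set to within $\epsilon\rho/8$ (Vapnik and Chervonenkis, 1971).

Consider the sampled vectors with $\langle g,w\rangle\ge T$. Each example of margin $\gamma$ is misclassified by a fraction of them that is at most $(3\epsilon/8)/(1-\epsilon/8)\le\epsilon/2$. By averaging, one of these vectors has error at most $\eta+\epsilon/2$.

Take the shorter list. Index it, with repetitions if needed, as $\pm1$-valued classifiers $f_v$ with $v\in\{\pm1\}^L$. Then $L$ obeys the stated bound.

*The model.* Let $\psi$ be the distribution function of the density proportional to $(1-4z^2)^4$ on $[-\frac12,\frac12]$. It is of class $C^4$, and $\psi'(0)\ge1$. Write $\theta=(z,u)\in\mathbb R\times\mathbb R^L$, put $\Lambda=(6L+8)/\epsilon$, and define

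$$h(x,\theta)=\sum_vf_v(x)\prod_{i:v_i=1}\psi(u_i)\prod_{i:v_i=-1}\bigl(1-\psi(u_i)\bigr),$$

$$l(x,y,\theta)=\Lambda\,\psi(z-2)\Bigl(\frac{1-y\,h(x,\theta)}2-\eta-\epsilon\Bigr),$$

$$\Omega(\theta)=\frac{z^2+\|u\|^2}2+\psi(z-1)\sum_{i=1}^Le^{2-u_i^2/2}.$$

The function $h$ is bounded by $1$ and is affine in each $\psi(u_i)$. Its partial derivatives up to order three are therefore bounded by an absolute constant. Those of $l$ are $O(\Lambda)$, and the third partial derivatives of $\Omega$ are $O(L)$. Hence the model is $\kappa$-regular with $\kappa=O(\Lambda L^{3/2})=O(L^{5/2}/\epsilon)$.

*The local minima.* The error depends only on $u$. Put $B(u)=\Lambda(\eta+\epsilon-\operatorname{err}_D(\theta))$, so that $J_D=\Omega-B(u)\psi(z-2)$. We distinguish three ranges of $z$.

For $z\le3/2$, the derivative $\partial_zJ_D$ has the sign of $z$. At $z=0$ the objective is $\|u\|^2/2$. So the only stationary point in this range is $\theta=0$.

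For $z\ge5/2$, we have $\partial_zJ_D=z>0$, and there is no stationary point.

Now consider a local minimum with $3/2<z<5/2$. As a function of $u_i$ alone, the objective is $W(u_i)+c\,\psi(u_i)$ plus a constant, for some $c$, where $W(u)=u^2/2+e^{2-u^2/2}$. The derivative $W'$ is odd and vanishes only at $0$ and $\pm2$. It is strictly decreasing on $[-\frac12,\frac12]$. Since $\psi'$ is even and decreases away from $0$, the ratio $W'/\psi'$ is strictly decreasing on $(-\frac12,\frac12)$.

A stationary point in this interval is therefore a strict maximum in $u_i$. So $|u_i|\ge1/2$. There $\psi'=0$, which forces $u_i=\pm2$. Thus $u=2v$ for some $v\in\{\pm1\}^L$, and $B$ is constant near $u$.

In the remaining coordinate,

$$\partial_zJ_D=z\Bigl(1-B\,\frac{\psi'(z-2)}z\Bigr).$$

This can vanish only if $B>0$, that is, only if the error is less than $\eta+\epsilon$. The function $\psi'(z-2)/z$ tends to $0$ at both ends of $(3/2,5/2)$. It is strictly log-concave there, because $(\ln\psi')''\le-32$ and $(-\ln z)''<1$. Hence the set where $\partial_zJ_D<0$ is an interval, and a local minimum must be its right endpoint. There is thus at most one local minimum for each $v$. This proves part 1.

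*The global minima.* The objective is coercive, so a global minimizer exists. Let $\nu_\gamma(D)\le\eta$. Then $B(2v)\ge3L+4$ for some $v$. Since $W(\pm2)=3$,

$$J_D(5/2,\,2v)\le\tfrac{25}8+3L-(3L+4)<0=J_D(0).$$

So every global minimizer is one of the non-zero minima found above. Its value is negative, which forces $B>3L\ge3$. For its value of $u$, the derivative $\partial_zJ_D$ at $z=2$ equals $2-B\psi'(0)<0$. The minimizer therefore has $z>2$, where $\psi''(z-2)\le0$. Its Hessian is diagonal, with entries $1-B\psi''(z-2)\ge1$ and $W''(\pm2)=4$. This proves part 2. ∎
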